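# WEAKLY GREEDY SELF-ADAPTIVE ALGORITHMS FOR SPLIT COMMON FIXED POINT PROBLEMS WITH MULTIPLE OUTPUT SETS: EXACT CONVERGENCE CRITERIA

Claude

*Autonomous unpublished manuscript*

In this article, we determine how accurately the most violated constraint must be found in two algorithms of Sun, Jin and Yin for consistent split common fixed point problems. We allow arbitrary families of demicontractive operators with a common constant and demiclosed residuals, and uniformly bounded transfer operators. Step $n$ may use any constraint whose residual is at least $t_n$ times the supremum of all residuals. We find the necessary and sufficient condition on $\{t_n\}$ for weak convergence on all such problems. For capped step sizes and operators with a linear error bound, such as metric projections, we find a second, strictly weaker criterion. For nonincreasing $\{t_n\}$ it reads $\liminf t_n\log n>0$, and the cap is then unnecessary. Anchoring can guarantee strong convergence to the nearest solution exactly when $\sum t_n^2=\infty$. The necessity statements use infinite families of operators.

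**Keywords:** split common fixed point, multiple output sets, demicontractive operator, weak greedy algorithm, remote projections.

**MSC2020:** 47H09, 47H10, 47J25.

## 1. Introduction

Let $H,H_1,\dots,H_M$ be real Hilbert spaces, let $A_k:H\to H_k$ be bounded linear operators, and let $T_i:H\to H$ and $S^k_j:H_k\to H_k$ be finitely many nonlinear operators. The split common fixed point problem with multiple output sets is to

$$\text{find } x\in\bigcap_i\operatorname{Fix}T_i\ \text{ with }\ A_kx\in\bigcap_j\operatorname{Fix}S_j^k,\quad k=1,\dots,M.\tag{1}$$

It extends the problems of Censor and Elfving [5] and Censor and Segal [7], and was studied by Reich et al. [12] and Sun et al. [14]. Demicontractive operators are treated in [18] and, for infinite families, in [8].

Sun, Jin and Yin [15] solved (1) for demicontractive operators by taking a self-adaptive step for a constraint with the largest residual. They proved weak convergence [15, Theorem 3.1] and, after adding an anchor, strong convergence [15, Theorem 3.3]. Selection rules of this kind go back to Bregman [3] in Hilbert space; see [6] for recent work. They require an exact maximization at every iteration. This is expensive for large families and may be impossible for infinite ones.

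We consider an arbitrary index set $\Lambda$ and the problem

$$\text{find } x\in\Omega:=\{x\in H: A_\lambda x\in\operatorname{Fix}S_\lambda\ \text{ for all }\lambda\in\Lambda\}.\tag{2}$$

Problem (1) corresponds to the pairs $(I,T_i)$ and $(A_k,S_j^k)$. Following Temlyakov [16], we fix numbers $t_n\in[0,1]$ and accept at step $n$ any residual that is at least $t_n$ times the supremum.

The closest results are those of Borodin and Kopecká [2] on *remote projections*, where $A_\lambda=I$ and each step is a metric projection onto a closed convex set. They proved that Temlyakov's condition from [17] characterizes norm convergence for symmetric sets, and that $\sum t_n^2=\infty$ characterizes the existence of a weak cluster point in $\Omega$. They obtained weak convergence of the whole sequence when

$$\liminf_{n\to\infty}\ \max_{n\le j\le n+K}t_j>0\quad\text{for some }K\in\mathbb N.\tag{B}$$

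A criterion for weak convergence was left open there, and we know of no later one.

To state ours, divide the indices up to $m$ into dyadic blocks, counted backwards from $m$, and set

$$J_s(m)=\{n\ge1:2^s\le m-n+1<2^{s+1}\},\qquad W_m=\sum_{s\ge0}\Big(2^{-s}\sum_{n\in J_s(m)}t_n^2\Big)^{1/2}.$$

The new condition is

$$\liminf_{m\to\infty}W_m>0.\tag{W}$$

Under the standing assumptions of Section 3, we prove the following.

- For general demicontractive operators, (B) is necessary and sufficient for weak convergence (Theorem 3.1). This contains [15, Theorem 3.1].
- For operators with a linear error bound and capped step sizes, (W) is necessary and sufficient (Theorem 3.2). This is our main result, and it gives the criterion missing in [2]. It allows $t_n$ to decay like $1/\log n$, or the maximization to be performed only once in $\log^2n$ iterations.
- Suitable anchoring gives strong convergence if and only if $\sum t_n^2=\infty$ (Theorems 3.3 and 3.4). This extends [15, Theorem 3.3]. Under the error bound, with capped steps and anchoring weights $1/(n+1)$, gaps of length $o(n^{2/3})$ between maximizations are allowed, and this order is sharp.

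Here necessity refers to convergence on all problems of the class, including infinite families.

Several ingredients are borrowed. The step size is that of [11, 15]. Theorem 3.1(i) follows the argument of [2, 3]. Comparing an iterate with earlier iterates is a device of Jones [9], also used in [13]. Sums of dyadic quadratic means, counted forwards, appear in Livshitz and Temlyakov [10]. The condition $\sum t_n^2=\infty$ is familiar from the relaxed greedy algorithms of [16].

## 2. Preliminaries

We write $\mathrm{Proj}_C$ for the metric projection onto a closed convex set $C$. The standard basis of $\ell^2$ is $e_0,e_1,\dots$, and $x\ge0$ means that all coordinates of $x$ are nonnegative.

**Definition 2.1.** *Let $\varrho\in[-1,1)$. An operator $S$ with $\operatorname{Fix}S\ne\emptyset$ is $\varrho$-demicontractive if*

$$\langle y-Sy,y-z\rangle\ge\frac{1-\varrho}{2}\|y-Sy\|^2\quad\text{for all }y\text{ and all }z\in\operatorname{Fix}S.\tag{3}$$

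Metric projections satisfy (3) with $\varrho=-1$. A point $z$ satisfying the inequality in (3) for all $y$ is a fixed point, as the choice $y=z$ shows. Hence $\operatorname{Fix}S$ is closed and convex. By the Cauchy–Schwarz inequality,

$$\|y-Sy\|\le\frac2{1-\varrho}\operatorname{dist}(y,\operatorname{Fix}S).\tag{4}$$

**Definition 2.2.** *The operator $I-S$ is demiclosed at zero if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$.*

**Lemma 2.1** ([1, Chapter 5]). *Let $\Omega$ be nonempty, closed and convex. Suppose that $\|u_{n+1}-z\|\le\|u_n-z\|$ for all $n$ and all $z\in\Omega$, and that every weak cluster point of $\{u_n\}$ lies in $\Omega$. Then $\mathrm{Proj}_\Omega u_n$ converges strongly, and $u_n$ converges weakly to the same point.*

**Lemma 2.2** ([19]). *Let $\chi_n\ge0$ satisfy $\chi_{n+1}\le(1-\gamma_n)\chi_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $\chi_n\to0$.*

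**Lemma 2.3.** *Define $W_m'$ like $W_m$, using only the indices $n\ge\sqrt m$. Then $0\le W_m-W_m'\le8m^{-1/4}$. Moreover, replacing $t_n$ by $\max\{t_n,1/n\}$ changes $W_m$ by $o(1)$.*

*Proof.* An index $n<\sqrt m$ can lie in $J_s(m)$ only if $2^s>m/4$. Removing these indices lowers the $s$-th term by at most $2^{-s/2}m^{1/4}$. Summing over $s$ gives the first claim. At most $1+\log_2m$ blocks are nonempty, so the replacement changes $W'_m$ by at most $(1+\log_2m)m^{-1/2}$. □

**Lemma 2.4.** *Let $y_1,y_2,\dots$ be nonzero vectors. Suppose that the angle $\phi_n$ between $y_n$ and $y_{n+1}$ lies in $(0,\pi/2)$ and that $\sum\sin^2\phi_n<\infty$. Put $u_1=y_1/\|y_1\|$ and*

$$u_{n+1}=\mathrm{Proj}_{\mathbb Ry_{n+1}}u_n,\qquad g_n=\frac{u_n-u_{n+1}}{\|u_n-u_{n+1}\|},\qquad D_n=\{x:\langle g_n,x\rangle\le0\}.$$

*Then $u_n$ is a positive multiple of $y_n$, $u_{n+1}=\mathrm{Proj}_{D_n}u_n$, and $\operatorname{dist}(u_n,D_n)=\|u_n\|\sin\phi_n$. The norms $\|u_n\|$ decrease strictly to a positive limit.*

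*Proof.* We have $u_{n+1}\perp g_n$ and $u_n=u_{n+1}+\|u_n\|\sin\phi_n\,g_n$. Hence $\|u_{n+1}\|^2=(1-\sin^2\phi_n)\|u_n\|^2$, and the assertions follow. □

## 3. Main results

We make the following standing assumptions. For each $\lambda\in\Lambda$, the operator $S_\lambda$ on a real Hilbert space $H_\lambda$ is $\varrho$-demicontractive, and $I-S_\lambda$ is demiclosed at zero. The operators $A_\lambda:H\to H_\lambda$ are linear, with $b:=\sup_\lambda\|A_\lambda\|<\infty$. The solution set $\Omega$ of (2) is nonempty. The algorithms do not use the value of $b$.

Put

$$r_\lambda(x)=A_\lambda x-S_\lambda A_\lambda x,\qquad\Gamma(x)=\sup_\lambda\|r_\lambda(x)\|.$$

By (4), $\Gamma$ is bounded on bounded sets. By demiclosedness,

$$x_n\rightharpoonup x\ \text{ and }\ \Gamma(x_n)\to0\quad\Longrightarrow\quad x\in\Omega.\tag{5}$$

Some results also use the following error bound.

**(E)** *For each bounded set $D\subset H$ there is $\kappa>0$ such that $\operatorname{dist}(A_\lambda x,\operatorname{Fix}S_\lambda)\le\kappa\|r_\lambda(x)\|$ for all $x\in D$ and $\lambda\in\Lambda$.*

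Condition (E) requires nothing of the intersection $\Omega$ or of the ranges of the $A_\lambda$. It holds with $\kappa=1$ whenever all $S_\lambda$ are metric projections. It also holds for finite families of boundedly linearly regular operators in the sense of [4].

**Algorithm 3.1.** *Fix $u_1\in H$, $\{t_n\}\subset[0,1]$, $\{\theta_n\}\subset[\theta',\theta'']\subset(0,1-\varrho)$ and a cap $\bar\tau\in[1,\infty]$. Given $u_n$, write $\Gamma_n=\Gamma(u_n)$.*

1: *Choose any $\lambda_n\in\Lambda$ such that $r_n=r_{\lambda_n}(u_n)$ satisfies*
$$a_n:=\|r_n\|\ge t_n\Gamma_n.\tag{6}$$

2: *If $r_n=0$, set $\tau_n=\theta_n$. Otherwise set*
$$\tau_n=\theta_n\min\Big\{\bar\tau,\ \frac{\|r_n\|^2}{\|A_{\lambda_n}^*r_n\|^2}\Big\}.$$

3: *Compute $v_n=u_n-\tau_nA^*_{\lambda_n}r_n$.*

4: *Set $u_{n+1}=v_n$ and repeat.*

**Remark 3.1.** By (3), $\langle A_{\lambda_n}^*r_n,u_n-z\rangle\ge\frac{1-\varrho}2a_n^2$ for $z\in\Omega$, so $\tau_n$ is well defined. Moreover,
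$$\underline\tau:=\theta'/\max\{1,b^2\}\le\tau_n\le2\bar\tau.$$
If $t_n=1$, rule (6) presupposes that the supremum is attained. If $t_n=0$, every index is allowed. For problem (1), the choice $t_n\equiv1$, $\bar\tau=\infty$ gives [15, Algorithm 3.1].

**Remark 3.2.** All our counterexamples have the following form. Let $D_\lambda$ be closed half-spaces containing $0$, and let each $\mu_\lambda:H\to(0,1]$ have a positive infimum. Take

$$A_\lambda=I,\qquad S_\lambda x=x-\frac{2\mu_\lambda(x)}{1-\varrho}(x-\mathrm{Proj}_{D_\lambda}x),\qquad\theta_n\equiv\frac{1-\varrho}2.$$

Then $\operatorname{Fix}S_\lambda=D_\lambda$. Inequality (3) holds because $\mu_\lambda\le1$, and demiclosedness holds because $\inf\mu_\lambda>0$. If $\mu_{\lambda_n}(u_n)=1$, then $v_n=\mathrm{Proj}_{D_{\lambda_n}}u_n$ for every cap $\bar\tau$, and (6) becomes

$$\operatorname{dist}(u_n,D_{\lambda_n})\ge t_n\,\mu_\lambda(u_n)\operatorname{dist}(u_n,D_\lambda)\quad\text{for all }\lambda.\tag{7}$$

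When all $\mu_\lambda\equiv1$, we speak of a *half-space problem*, always with the above $\theta_n$. Such a problem satisfies (E), and Algorithm 3.1 is then exactly the method of remote projections.

**Lemma 3.1.** *Let $\eta=1-\varrho-\theta''>0$. Then $\|v_n-u_n\|^2\le2\tau_na_n^2$ and, for every $x\in H$,*

$$\|v_n-x\|^2\le\|u_n-x\|^2-\eta\tau_na_n^2+2\tau_na_n\operatorname{dist}(A_{\lambda_n}x,\operatorname{Fix}S_{\lambda_n}).\tag{8}$$

*Proof.* The definition of $\tau_n$ gives $\|v_n-u_n\|^2\le\theta_n\tau_na_n^2$. Let $q$ be the projection of $A_{\lambda_n}x$ onto $\operatorname{Fix}S_{\lambda_n}$. By (3),

$$\langle A^*_{\lambda_n}r_n,u_n-x\rangle\ge\tfrac{1-\varrho}2a_n^2-a_n\|A_{\lambda_n}x-q\|.$$

Expanding $\|v_n-x\|^2$ yields (8). □

Taking $x\in\Omega$ in (8), we see that every sequence generated by Algorithm 3.1 is bounded, satisfies the monotonicity hypothesis of Lemma 2.1, and obeys

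$$\sum\tau_na_n^2<\infty,\qquad\sum a_n^2<\infty,\qquad u_{n+1}-u_n\to0.\tag{9}$$

**Theorem 3.1.** (i) *If* (B) *holds, every sequence generated by Algorithm 3.1 converges weakly to the solution $\lim_n\mathrm{Proj}_\Omega u_n$ of* (2).

(ii) *If* (B) *fails, there is a problem as in Remark 3.2, with $H=\ell^2$ and $\Lambda=\mathbb N$, for which Algorithm 3.1 generates a sequence that does not converge weakly.*

*Proof.* (i) Let $u_{n_j}\rightharpoonup x$. Choose $n_j'\in[n_j,n_j+K]$ with $\liminf t_{n_j'}>0$. By (6) and (9), $\Gamma_{n_j'}\to0$ and $u_{n_j'}\rightharpoonup x$. So $x\in\Omega$ by (5), and Lemma 2.1 applies.

(ii) Since (B) fails, we can split $\mathbb N$ into consecutive nonempty intervals $I_1',I_1,I_2',I_2,\dots$ such that $|I_i|=2^{i+1}$ and $t_n\le2^{-i}$ on $I_i$. Define unit vectors $y_n$, starting from $y_1=e_1$, as follows.

- The steps in $I_i'$ rotate $e_{2i-1}$ towards $e_{2i}$ by equal angles with sum $2^{-i}$.
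- The steps in $I_i$ rotate the resulting vector to $e_0$, and then $e_0$ to $e_{2i+1}$. Each right angle is divided into $2^i$ equal parts.

Then $\sum\phi_n^2<\infty$, so Lemma 2.4 provides $u_n$, $g_n$ and $D_n$.

Each $g_k$ has finite support. Hence only finitely many $n\in\bigcup_iI_i'$ satisfy $u_n\notin D_k$. Choose $\varepsilon_k\in(0,1]$ with $\varepsilon_k\le\sin\phi_n$ for these $n$. Let $\mu_k$ equal $1$ at $u_k$ and $\varepsilon_k$ elsewhere, and take $\lambda_n=n$.

For $n\in I_i'$, inequality (7) follows from the choice of $\varepsilon_k$, since the points $u_n$ are distinct. For $n\in I_i$, it follows from $\sin\phi_n\ge2^{-i}\ge t_n$ and $\operatorname{dist}(u_n,D_k)\le\|u_n\|$. Thus $\{u_n\}$ is generated by Algorithm 3.1. The numbers $\langle u_n,e_0\rangle$ cluster both at $0$ and at $\lim\|u_n\|>0$. □

Under (E), an iterate with a small residual almost satisfies every constraint. Later iterates can move away from it only along a long path. This leads to a weaker condition.

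**Theorem 3.2.** (i) *Assume* (E) *and $\bar\tau<\infty$. Then every sequence generated by Algorithm 3.1 satisfies $W_m\Gamma_m^2\to0$. If* (W) *holds, it converges weakly to the solution $\lim_n\mathrm{Proj}_\Omega u_n$ of* (2).

(ii) *Assume* (E) *and $\liminf t_n\log n>0$. Then the same weak convergence holds for every $\bar\tau\in[1,\infty]$.*

(iii) *If* (W) *fails, there is a half-space problem, with $H=\ell^2$ and $\Lambda=\mathbb N$, for which Algorithm 3.1 generates a sequence that does not converge weakly.*

*Proof.* In (i) and (ii), let $\kappa$ be the constant of (E) for the bounded set $\{u_n\}$. The letters $C,c$ denote positive constants independent of $m$ and $n$. Applying (8) at step $j$ with $x=u_n$ gives

$$\|u_{j+1}-u_n\|^2\le\|u_j-u_n\|^2+2\kappa\Gamma_n\tau_ja_j.\tag{10}$$

By (4) and (E), $\Gamma_m\le\frac2{1-\varrho}(\kappa\Gamma_n+b\|u_m-u_n\|)$. Since $\{\Gamma_n\}$ is bounded,

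$$\Gamma_m^2\le C\big(\Gamma_n+\|u_m-u_n\|^2\big).\tag{11}$$

(i) Sum (10) over $j=n,\dots,m-1$, insert the result in (11), and multiply by $t_n$. Using (6) and $\tau_j\le2\bar\tau$, we obtain

$$t_n\Gamma_m^2\le Ca_n\Big(1+\sum_{j=n}^ma_j\Big),\qquad1\le n\le m.\tag{12}$$

Fix $m$ and put

$$J_s'=J_s(m)\cap[\sqrt m,\infty),\qquad q_s=\Big(\sum_{n\in J_s'}a_n^2\Big)^{1/2},\qquad R_m=\sum_{n\ge\sqrt m}a_n^2.$$

Then $\sum_sq_s^2\le R_m$. For $n\in J_s'$, the Cauchy–Schwarz inequality gives $\sum_{j=n}^ma_j\le\sum_{i\le s}2^{i/2}q_i$. Take the Euclidean norm of (12) over $n\in J'_s$, multiply by $2^{-s/2}$, and sum over $s$. This yields

$$\Gamma_m^2W_m'\le C\Big(\sum_s2^{-s/2}q_s+\sum_{l\ge0}2^{-l/2}\sum_iq_iq_{i+l}\Big)\le C\big(\sqrt{2R_m}+4R_m\big).$$

By (9) and Lemma 2.3, $W_m\Gamma_m^2\to0$. Under (W) we get $\Gamma_m\to0$, and weak convergence follows from (5) and Lemma 2.1.

(ii) Again it suffices to prove $\Gamma_m\to0$. Suppose that $\Gamma_m\ge\varepsilon>0$ for infinitely many $m$. For a large such $m$, put
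$$Z_n=1+\sum_{j=n}^{m-1}\tau_ja_j,\qquad n\le m.$$
Let $m/2\le n<m$. Summing (10) over $j=n+1,\dots,m-1$ and using (11) gives

$$\varepsilon^2\le C\big(\|u_{n+1}-u_n\|^2+\Gamma_nZ_{n+1}\big).$$

By (9), $\Gamma_nZ_{n+1}$ is bounded below by a positive constant. So (6) gives $a_nZ_{n+1}\ge c/\log m$.

This has two consequences. First,
$$Z_n^2-Z_{n+1}^2\ge2\tau_na_nZ_{n+1}\ge\frac{2\underline\tau c}{\log m},$$
so $Z_{\lceil m/2\rceil}\ge m^{1/3}$ for large $m$. Second,

$$\tau_na_n^2=a_n(Z_n-Z_{n+1})\ge\frac c{\log m}\cdot\frac{Z_n-Z_{n+1}}{Z_{n+1}}\ge\frac c{\log m}\log\frac{Z_n}{Z_{n+1}}.$$

Since $Z_m=1$, summation gives $\sum_{n\ge m/2}\tau_na_n^2\ge c/3$ for infinitely many $m$. This contradicts (9).

(iii) We construct a sequence that repeatedly concentrates on $e_0$ and then spreads over many coordinates.

*Step 1. The time intervals.* A sequence that obeys (6) for larger parameters also obeys it for smaller ones. By Lemma 2.3, we may therefore assume $t_n\ge1/n$. Choose $0=m_0<m_1<\cdots$ so that, for $i\ge1$ and $p_i:=m_i-2^i+1$,

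$$W_{m_i}\le4^{-i-1},\qquad p_i>m_{i-1},\qquad\sum_{m_{i-1}<n\le p_i}t_n\ge4i.\tag{13}$$

The integers in $(p_i,m_i]$ are exactly those in the blocks $J_s(m_i)$ with $s<i$.

For fixed $i$, let $w_s$ be the $s$-th term of $W_{m_i}$, and put $\bar w_s=\sum_{l\ge0}2^{-l}w_{s+l}$. Then

$$w_s\le\bar w_s\le W_{m_i},\qquad\bar w_{s+1}\le2\bar w_s,\qquad\sum_s\bar w_s\le2W_{m_i}.\tag{14}$$

*Step 2. Concentration.* For $n\in(m_{i-1},p_i]\cap J_s(m_i)$, put

$$\sigma_n=\min\{1,2t_n+\bar w_s\},\qquad h_n=\sum_{j=n}^{p_i}\sigma_j.$$

Set $y_{p_i+1}=e_0$. For $n=p_i,p_i-1,\dots,m_{i-1}+1$, define

$$y_n=y_{n+1}+\sigma_ne_{k(n)},$$

where $k(n)$ is the least $k\ge1$ with $\langle y_{n+1},e_k\rangle+\sigma_n\le1$. This is the first-fit rule of bin packing.

All coordinates of $y_n$ lie in $[0,1]$, and $\langle y_n,e_0\rangle=1$. At most one coordinate lies in $(0,\frac12]$. Indeed, if there were two, the first amount placed in the one with the larger index would have fitted in the other. Consequently

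$$\|y_n\|^2\ge1+\tfrac12\big(h_n-\tfrac12\big)\ge\tfrac12(1+h_n).\tag{15}$$

Let $\xi_n=\langle y_{n+1},e_{k(n)}\rangle\in[0,1-\sigma_n]$. The component of $y_n$ orthogonal to $y_{n+1}$ is

$$\sigma_n\big(e_{k(n)}-\xi_n\|y_{n+1}\|^{-2}y_{n+1}\big).\tag{16}$$

Its norm is $\sigma_n(1-\xi_n^2/\|y_{n+1}\|^2)^{1/2}$. If $\sigma_n=1$, then $\xi_n=0$ and this norm is $1$. Otherwise $\sigma_n\ge2t_n$, and the norm is at least $\sigma_n/\sqrt2$, because $\|y_{n+1}\|^2\ge1+\xi_n^2\ge2\xi_n^2$. In both cases the angle $\phi_n$ between $y_n$ and $y_{n+1}$ satisfies

$$t_n\le\|y_n\|\sin\phi_n\le\sigma_n,\qquad m_{i-1}<n\le p_i.\tag{17}$$

*Step 3. Spreading.* Step 2 for the index $i+1$ has defined $y_{m_i+1}$. By (13), (15) and $\sigma_n\ge t_n$,

$$\|y_{m_i+1}\|^2\ge2i+2.\tag{18}$$

So the angle between $y_{p_i+1}=e_0$ and $y_{m_i+1}$ lies in $[\pi/3,\pi/2)$. Let $y_{p_i+2},\dots,y_{m_i}$ be the unit vectors that divide this angle into $2^i-1$ equal parts. By the definition of $W_{m_i}$ and (13),

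$$t_n\le2^{i/2}W_{m_i}\le\tfrac23\,2^{-i}\le\sin\phi_n,\qquad p_i<n\le m_i.\tag{19}$$

All $y_n$ are now defined, $y_n\ge0$, and $0<\phi_n<\pi/2$.

*Step 4. Summability.* The indices in $(p_i,m_i]$ contribute at most $\pi^2/(4(2^i-1))$ to $\sum\sin^2\phi_n$.

Now let $n\in(m_{i-1},p_i]\cap J_s(m_i)$, so that $s\ge i$. We claim that

$$1+h_n\ge2^{s-2}\bar w_s.$$

For $s=i$, the right side is at most $1$ by (13) and (14). For $s>i$, all $2^{s-1}$ elements of $J_{s-1}(m_i)$ lie in $(n,p_i]$. Hence $h_n\ge2^{s-1}\bar w_{s-1}\ge2^{s-2}\bar w_s$, as claimed.

By the triangle inequality, the sum of $\sigma_n^2$ over $(m_{i-1},p_i]\cap J_s(m_i)$ is at most $2^s(2w_s+\bar w_s)^2\le9\cdot2^s\bar w_s^2$. Together with (14), (15) and (17), this gives

$$\sum_{m_{i-1}<n\le p_i}\sin^2\phi_n\le\sum_{m_{i-1}<n\le p_i}\frac{2\sigma_n^2}{1+h_n}\le72\sum_s\bar w_s\le144\,W_{m_i}.$$

Thus $\sum_n\sin^2\phi_n<\infty$, and Lemma 2.4 provides $u_n$, $g_n$ and $D_n$.

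*Step 5. The selection rule.* Every $g_k$ has at most one positive coordinate. For a concentration step this is seen from (16). For a spreading step, $g_k=\sin\psi\,e_0-\cos\psi\,f$ for some $\psi\in(0,\pi/2)$ and some unit vector $f\ge0$ orthogonal to $e_0$. Since $u_n\ge0$ and $\|g_k\|=1$,

$$\operatorname{dist}(u_n,D_k)=\max\{\langle g_k,u_n\rangle,0\}\le\|u_n\|_\infty\quad\text{for all }k,n.$$

At a concentration step, $\|u_n\|_\infty=\|u_n\|/\|y_n\|$. At a spreading step, $\|u_n\|_\infty\le\|u_n\|$. So (17) and (19) show that

$$\operatorname{dist}(u_n,D_n)=\|u_n\|\sin\phi_n\ge t_n\|u_n\|_\infty\quad\text{for all }n.$$

This proves (7) for the half-space problem given by $\{D_k\}$, with $\lambda_n=n$.

Finally, $\langle u_{p_i+1},e_0\rangle\to\lim\|u_n\|>0$, whereas $\langle u_{m_i+1},e_0\rangle\to0$ by (18). Hence $\{u_n\}$ does not converge weakly. □

Say that $\{t_n\}$ *guarantees weak convergence* if, for every problem satisfying (E), every sequence generated by Algorithm 3.1 converges weakly to a solution.

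**Corollary 3.1.** (i) *For any $\bar\tau\in[1,\infty]$, a nonincreasing sequence $\{t_n\}$ guarantees weak convergence if and only if $\liminf t_n\log n>0$.*

(ii) *Let $\bar\tau<\infty$, and let $t_n=1$ at the times $n_1<n_2<\cdots$ and $t_n=0$ otherwise. Weak convergence is guaranteed if $n_{k+1}-n_k=O(\log^2n_k)$. It is not guaranteed if $(n_{k+1}-n_k)/\log^2n_k\to\infty$.*

*Proof.* (i) Sufficiency is Theorem 3.2(ii). Monotonicity gives $W'_{n^2}\le(1+2\log_2n)t_n$. So necessity follows from Lemma 2.3 and Theorem 3.2(iii).

(ii) In the first case there is $C>0$ such that, for large $m$, any $h=\lceil C\log^2m\rceil$ consecutive integers in $[1,m]$ include some $n_k$. Each $s$ with $h\le2^s\le m/2$ then contributes at least $(2h)^{-1/2}$ to $W_m$. For large $m$ there are at least $\frac12\log_2m$ such $s$, so (W) holds.

In the second case take $m=n_{k+1}-1$ and $h=\min\{n_{j+1}-n_j:n_j\ge\sqrt m\}$. Then $h/\log^2m\to\infty$. The block $J_s(m)$ contains at most $2^{s+1}/h$ of the times $n_j\ge\sqrt m$. Hence $W_m'\le(1+\log_2m)\sqrt{2/h}\to0$, and (W) fails. □

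**Remark 3.3.** Take $A_\lambda=I$, metric projections $S_\lambda$, $\varrho=-1$ and $\theta_n=\bar\tau=1$. Theorem 3.2 then says that remote projections onto closed convex sets with a common point always converge weakly to such a point if and only if (W) holds. In particular, (B) is not necessary for remote projections.

Temlyakov's condition is not sufficient. Indeed, $t_n=1/(\log n\log\log n)$ for large $n$ satisfies $\sum t_n/n=\infty$, which implies that condition [2], but it violates (W).

We now turn to strong convergence.

**Algorithm 3.2.** *Fix the data of Algorithm 3.1, an anchor $u\in H$ and $\{\alpha_n\}\subset[0,1]$.*

1: *Compute $v_n$ from $u_n$ by steps 1–3 of Algorithm 3.1.*

2: *Set $u_{n+1}=\alpha_nu+(1-\alpha_n)v_n$ and repeat.*

**Theorem 3.3.** *Let $\sum\alpha_n=\infty$, and assume one of the following.*

(i) *$\alpha_n\le\varepsilon_nt_n^2$ for some $\varepsilon_n\to0$.*

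(ii) *Condition* (E) *holds, $\bar\tau<\infty$, and there are $n_1<n_2<\cdots$ with $\liminf t_{n_k}>0$ and*
$$\sqrt{n_{k+1}-n_k}\sum_{n_k\le n<n_{k+1}}\alpha_n\to0.$$

*Then every sequence generated by Algorithm 3.2 converges strongly to $z^\dagger=\mathrm{Proj}_\Omega u$.*

*Proof.* We apply the scheme of [15, Theorem 3.3] to blocks of iterations. By (8), $\|u_{n+1}-z^\dagger\|\le\max\{\|u-z^\dagger\|,\|u_n-z^\dagger\|\}$, so $\{u_n\}$ and $\{v_n\}$ are bounded. Put $\chi_n=\|u_n-z^\dagger\|^2$ and $\zeta_n=2\langle u-z^\dagger,u_{n+1}-z^\dagger\rangle$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (8) give

$$\chi_{n+1}\le(1-\alpha_n)(\chi_n-\eta\tau_na_n^2)+\alpha_n\zeta_n.\tag{20}$$

In case (i) let $n_k=k$. In both cases put $I_k=[n_k,n_{k+1})\cap\mathbb N$ and

$$\beta_k=\sum_{I_k}\alpha_n,\qquad\gamma_k=1-\prod_{I_k}(1-\alpha_n),\qquad E_k=\sum_{I_k}\tau_na_n^2.$$

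Then $1-e^{-\beta_k}\le\gamma_k\le\beta_k\to0$, so $\sum\gamma_k=\infty$. Iterating (20) over $I_k$ gives

$$\chi_{n_{k+1}}\le(1-\gamma_k)\chi_{n_k}+\gamma_k\delta_k,\qquad\delta_k=\max_{I_k}\zeta_n-\frac{(1-\gamma_k)\eta E_k}{\gamma_k},$$

where we set $\delta_k=0$ if $\gamma_k=0$.

Suppose that $\delta_k\ge\delta>0$ along a subsequence. Along it, $\beta_k>0$ and $E_k=O(\beta_k)$. We claim that, along this subsequence,

$$\Gamma_{n_k}\to0,\qquad\max_{n\in I_k}\|u_{n+1}-u_{n_k}\|\to0.\tag{21}$$

In case (i), $\Gamma_k^2\le a_k^2/t_k^2=O(\varepsilon_k)$, and Lemma 3.1 gives $\|u_{k+1}-u_k\|=O(\sqrt{\alpha_k})$.

In case (ii), $\Gamma_{n_k}=O(\sqrt{\beta_k})$. Convexity of the squared norm, (8) and (E) give

$$\|u_{n+1}-u_{n_k}\|^2\le\|u_n-u_{n_k}\|^2+C\alpha_n+2\kappa\Gamma_{n_k}\tau_na_n.$$

Since $\sum_{I_k}\tau_na_n\le(2\bar\tau|I_k|E_k)^{1/2}$, the square of the maximum in (21) is $O(\beta_k|I_k|^{1/2})$, which tends to zero. This proves (21).

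Pass to a further subsequence with $u_{n_k}\rightharpoonup x$. By (5) and (21), $x\in\Omega$ and
$$\delta\le\lim_k\max_{I_k}\zeta_n=2\langle u-z^\dagger,x-z^\dagger\rangle\le0,$$
a contradiction. So $\limsup\delta_k\le0$, and Lemma 2.2 gives $\chi_{n_k}\to0$. By (20), $\chi_n\le\chi_{n_k}+C\beta_k$ for $n\in I_k$. Hence $\chi_n\to0$. □

**Remark 3.4.** Case (i) with $t_n\equiv1$ and $\bar\tau=\infty$ contains [15, Theorem 3.3]. Whenever $\sum t_n^2=\infty$, the weights $\alpha_n=t_n^2/(1+\sum_{j\le n}t_j^2)$ satisfy (i), and their sum diverges by the Abel–Dini theorem. For $\alpha_n=1/(n+1)$, the limit condition in (ii) holds if $n_{k+1}-n_k=o(n_k^{2/3})$. The next theorem shows that both ranges are sharp.

**Theorem 3.4.** *In each of the following cases there are a half-space problem and an anchor $u$ for which Algorithm 3.2 generates a sequence that does not converge strongly to $\mathrm{Proj}_\Omega u$.*

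(i) *$\sum t_n^2<\infty$, and $\{\alpha_n\}\subset[0,1]$ is arbitrary.*

(ii) *$\alpha_n=1/(n+1)$, $t_n=1$ when $n$ is a cube, and $t_n=0$ otherwise.*

*Proof.* (i) We adapt the usual example of small rotations (compare [2]). Choose $N$ with $\sum_{n>N}t_n^2\le\frac14$, and let $H=\mathbb R^2\times\mathbb R^N$. Use the half-spaces $\{x:\langle g,x\rangle\le0\}$, where $g$ is any unit vector of the first factor or a coordinate vector of the second. Take $u=u_1=((1,0),(1,\dots,1))$. Then $\mathrm{Proj}_\Omega u=0$. The iterates stay in the product of the unit disc and $[0,1]^N$, so all distances in (7) are at most $1$.

For $n\le N$, use the $n$-th coordinate vector of $\mathbb R^N$. Its half-space is at distance $1$ from $u_n$.

For $n>N$, let $w$ be the planar part of $u_n$, and suppose that its first coordinate satisfies $\xi_n\ge\frac12$. Let $\psi\in[0,\pi/2)$ be the angle between $w$ and $(1,0)$. Choose the half-space whose projection turns $w$ towards, and possibly past, $(1,0)$ by the angle $\phi=\arcsin(t_n/\|w\|)$. It is at distance $t_n$, so (7) holds. Anchoring does not decrease the first coordinate. Hence

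$$\xi_{n+1}\ge\|w\|\cos\phi\cos(\psi-\phi)\ge\xi_n\cos^2\phi\ge\xi_n-2t_n^2.$$

Since $\xi_{N+1}=1$, induction gives $\xi_n\ge\frac12$ for all $n>N$.

(ii) In $\ell^2$, use all $D_g=\{x:\langle g,x\rangle\le0\}$ such that $g$ is a unit vector with at most one positive coordinate. Then $\Omega=\{0\}$, and $\sup_g\operatorname{dist}(x,D_g)=\|x\|_\infty$ for $x\ge0$. Take $u=u_1=e_0$ and put $x_n=nu_n$. The iteration becomes

$$x_{n+1}=e_0+\mathrm{Proj}_{D_{g_n}}x_n,$$

where $g_n$ is arbitrary unless $n$ is a cube. All our iterates will be nonnegative, so adding $e_0$ never lowers the norm.

We use two kinds of free steps. An *idle step* takes $g_n=-e_0$, so that $x_{n+1}=x_n+e_0$. For the second kind, write $x=\|x\|(\sin\psi\,e_j+\cos\psi\,f)$, where $\psi\in[0,\pi/2]$ and $f\ge0$ is a unit vector orthogonal to $e_j$. Given $\phi>0$, let $\psi'=\max\{\psi-\phi,0\}$. A *turn away from $e_j$* takes $g_n=\cos\psi'\,e_j-\sin\psi'\,f$. Its projection replaces $\psi$ by $\psi'$ and multiplies the norm by at least $\cos\phi$.

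Consider the steps $k^3\le n<(k+1)^3$ for large $k$, with $\phi=4k^{-3/2}$. Suppose that

$$x_{k^3}=e_0+\xi(e_1+\dots+e_k)\quad\text{for some }\xi\ge1.\tag{22}$$

At step $k^3$ take $g_n=e_k$. This obeys (7) and multiplies the norm by at least $1-1/k$. Then proceed in three stages.

1. Turn away from $e_{k-1},\dots,e_1$ in succession, each time until that coordinate vanishes. When we start on $e_j$, the coordinates $1,\dots,j$ are equal, so $\psi\le\frac\pi2j^{-1/2}$. Adding $e_0$ does not increase $\psi$. This stage therefore takes at most $k+\pi\sqrt k/\phi\le k^2$ steps and ends on the ray of $e_0$.

2. Take idle steps until $k^2$ steps remain. There are at least $k^2$ idle steps, and each raises the norm by $1$.

3. Turn away from $e_0$, with $f=(e_1+\dots+e_{k+1})/\sqrt{k+1}$. The norm stays above $k^2(\cos\phi)^{k^2}\ge k^2/2$. So adding $e_0$ increases $\psi$ by at most $\pi k^{-2}\le\phi/2$. After at most $\pi/\phi+1<k^2$ steps, every projection lands on the ray of $f$.

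At the end, (22) holds for $k+1$, with $\xi\ge k^2/(2\sqrt{k+1})\ge1$. To start the process, take $g_n=e_0$ at cubes and idle steps otherwise, until stage 3 for some large $k$ begins.

Let $X_k=\|x_{k^3}\|$. Each period contains at most $2k^2$ turns, so

$$X_{k+1}\ge(1-1/k)(\cos\phi)^{2k^2}(X_k+k^2)\ge(1-17/k)(X_k+k^2).$$

Iterating from $k$ to $2k$ gives $X_{2k}\ge k^3(1-17/k)^k$. Therefore $\liminf_k\|u_{(2k)^3}\|\ge e^{-17}/8>0$. □

## 4. Conclusion

We have replaced the exact maximization in Algorithms 3.1 and 3.3 of [15] by a weakly greedy rule and extended both algorithms to arbitrary families of constraints. The exact condition for weak convergence is (B) for general demicontractive operators with demiclosed residuals. It is (W) under a linear error bound with capped steps, and in particular for remote projections. With suitable anchoring, the exact condition for strong convergence is $\sum t_n^2=\infty$.

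All sufficiency statements apply to the finite problem (1). The counterexamples use infinitely many operators, and we have not determined the exact conditions for finite families.
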